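# Note Detection With a Penalized Harmonic Matching Pursuit: Octaves, Fifths, and the Limit of Polyphony

Claude

*Autonomous unpublished manuscript*

***Abstract*—Harmonic atoms with free coefficients cannot distinguish a note from the same note doubled at the octave. Gribonval and Bacry suggested penalizing the atoms whose coefficients oscillate. We prove that this works, in a model of exactly harmonic notes with band-limited spectral lines, unknown envelopes of bounded variation, and independent random phases. The notes must have comparable strengths, carry a fixed share of their strength in partials of rank at least $K$, and have pitches that these partials resolve. The pitches are otherwise arbitrary, so a note may share all its partials with other notes. The central result is a deterministic stability inequality for this highly coherent dictionary. For large $K$ and a bandwidth polynomial in $K$, we obtain three consequences and complements. With frames of at least $K^2$ periods, a penalized pursuit finds, with high probability, all but a vanishing fraction of the notes of any such chord of at most $K^{1-\delta}$ notes. With a fixed pitch range and frames of at least $K$ periods, a linear test finds, with high probability, every note and no false one, for up to $cK/\log^3K$ notes. With $K$ notes, detection can be impossible for any method.**

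***Index Terms*—GCD sums, harmonic atom, matching pursuit, Möbius inversion, multipitch estimation, note detection, spectral smoothness.**

## I. INTRODUCTION

Musical notes are nearly periodic. Gribonval and Bacry [1] proposed to represent them by *harmonic atoms*, essentially of the form

$$w(t)\sum_k b_k\,e^{2\pi i k\xi t},\tag{1}$$

selected by a matching pursuit [2]. They proved that their pursuit converges and used it to detect notes. Convergence does not, however, imply that the selected atoms are the notes that were played. Within a given frequency band, an atom of pitch $2\xi$ is also an atom of pitch $\xi$. The conclusion of [1] suggests that note detection calls for a different selection rule, possibly one that penalizes oscillations of the $b_k$.

Spectral smoothness has since become a standard tool. It is used in iterative cancellation [3], harmonic matching pursuit [4], nonnegative decompositions [5], and total variation penalties [6]. We know of no theorem showing that it suffices to recover general chords of unknown timbres. Guarantees based on coherence [7], [8] do not apply, because normalized flat combs an octave apart have inner product about $1/\sqrt2$. Analyses specific to harmonic signals typically exclude this case. For instance, [9] forbids integer pitch ratios, and [10] requires all partials to have distinct frequencies.

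We show that a bound on the oscillation of the coefficients is enough, with no arithmetic condition on the pitches. In our model, the largest number of simultaneous notes that can always be detected from the partials of rank at least $K$ is $K^{1+o(1)}$, provided that the frames are long enough.

The proof has an arithmetic part. For integer pitches, the Gram matrix of flat combs is a GCD matrix. The spectra of such matrices and the related sums are studied in [11]–[13], where the upper bounds are sharper than ours. Real pitches lead to approximate coincidences, which were counted in [14] using moments of the zeta function. We need, in addition, a *lower* bound that holds for real pitches and for envelopes that differ from note to note. We borrow three ideas: partials of prime rank are rarely shared [15], [16]; sums of dilates can be undone by Möbius inversion [17]; and a Dirichlet polynomial can be estimated by comparing it with its square [18].

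Section II defines the dictionary and states the stability inequality, which is proved in Appendix A. Section III describes the penalized pursuit. Section IV applies it to note detection and gives an exact test for a fixed pitch range. Section V shows that the number of notes cannot be substantially increased.

## II. DICTIONARIES OF SMOOTH HARMONIC ATOMS

### A. Smooth Atoms

We work on the frequency axis, with the width of a spectral line as the unit. A frame then has a duration of order one, and a pitch $\xi$ corresponds to about $\xi$ periods per frame. Fix

$$K\ge64,\qquad L\ge64,\qquad R\ge1,\qquad B\ge KRL .$$

Pitches lie in $[L,RL]$ and partials lie in $(0,B]$.

An *envelope* is a function $a:(0,\infty)\to\mathbb C$ that vanishes beyond $B$ and has total variation at most $1$. A *line shape* is a function $W:\mathbb R\to\mathbb C$ that vanishes outside $[-\frac12,\frac12]$ and has total variation at most $1$ on $[-\frac12,\infty)$. Thus $|a|\le1$ and $|W|\le1$. The *smooth atom* with parameters $(\xi,a,W)$ is

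$$h(\omega)=\sqrt{\xi/B}\,\sum_{k\ge1}a(k\xi)\,W(\omega-k\xi).\tag{2}$$

The dictionary $\mathcal D$ consists of all smooth atoms with $\xi\in[L,RL]$. They satisfy $\|h\|\le1$ and $\|h\|_\infty\le K^{-1/2}$, where unmarked norms are $L^2$ norms.

The atoms are normalized by their variation instead of their energy. This is the penalty: an atom with oscillating coefficients enters $\mathcal D$ only after division by a large number.

*Remark 1:* Formula (2) may represent the Fourier transform of (1), when the $b_k$ vary slowly. It may also represent the power spectrum of (1), in which case only the $|b_k|^2$ need to vary slowly. Sections II and III cover both cases. Section IV uses the second.

### B. Chords and Profiles

A *chord* is a finite family of atoms $h_m\in\mathcal D$, given with their parameters, and of coefficients $c_m\in\mathbb C$. Its *spectrum* and its *weight* are

$$f=\sum_m c_mh_m,\qquad A=\sum_m|c_m| .$$

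To record which note each partial belongs to, we let the rank of a partial be a continuous variable $\theta>0$. The *profile* of the chord is

$$\Phi=\sum_mc_m\varphi_m,\qquad \varphi_m(\theta,\omega)=\sqrt{\theta\xi_m/B}\;a_m(\theta\xi_m)\,W_m(\omega-\theta\xi_m).$$

It belongs to $\mathcal H=L^2(d\theta\,d\omega/\theta)$. A superscript $+$ denotes multiplication by $\mathbf 1_{\theta\ge K}$. Then

$$\|\varphi_m^+\|^2=\|W_m\|^2\,\frac1B\int_{K\xi_m}^B|a_m|^2,\qquad \operatorname{supp}\varphi_m^+\subset\Big\{\Big|\frac\omega\theta-\xi_m\Big|\le\frac1{2K}\Big\}.\tag{3}$$

Notes whose pitches differ by more than $1/K$ therefore occupy disjoint parts of $\Phi^+$, even if their partials coincide. Knowing $\Phi^+$ gives their pitches and their timbres above rank $K$.

### C. Stability

The letters $C$ and $c$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$. We set

$$n=\min\{K,\;L,\;(KL)^{1/3}\},\qquad \Delta=\exp\Big(\frac{C\log n}{\log\log n}\Big)=n^{o(1)} .$$

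The constant in $\Delta$ may increase from one statement to the next. Note that $n=K$ when $L\ge K^2$.

***Theorem 1:*** *Every chord satisfies*

$$\|\Phi^+\|^2\le\Delta\log B\,\Big(\|f\|^2+\frac{A^2}{n}\Big),\tag{4}$$

$$\|f\|^2\le\Delta\Big(\|\Phi\|^2+\frac{A^2}{n}\Big),\tag{5}$$

*and*

$$\|\Phi^+\|^2\lesssim R^{3/2}\log B\,\Big(\|f\|^2+\frac{A^2}{\min(K,L)}\Big).\tag{6}$$

No separation of the pitches is assumed. We may therefore apply (4) to the difference of two chords: if their weights are moderate and their spectra are close, then they contain nearly the same notes. For separated pitches, we obtain restricted Riesz bounds.

***Corollary 1:*** *Consider a chord of $M\le n$ atoms whose pitches are more than $1/K$ apart. Then $\|f\|^2\le\Delta\sum|c_m|^2$. If moreover $\|\varphi_m^+\|^2\ge\nu$ for all $m$ and $M\le\nu n/(2\Delta\log B)$, then*

$$\|f\|^2\ge\frac{\nu}{2\Delta\log B}\sum_m|c_m|^2 .$$

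*Remark 2:* The factor $\Delta\log B$ in (4) cannot be replaced by a power of $\log B$. Let $R$ be the product of the first $s$ primes, and set $M=2^s$, $K=M^2$, $L=K^2$, and $B=2KRL$. For each divisor $j$ of $R$, take the pitch $jL$, the coefficient $\mu(j)$ given by the Möbius function, $a=\mathbf 1_{(0,B]}$, and $W=\mathbf 1_{[-1/2,1/2]}$. The Gram matrix is exactly $\gcd(j,j')/\sqrt{jj'}$, so

$$\|f\|^2=M\prod_{p\mid R}(1-p^{-1/2})\le Me^{-c\sqrt{s/\log s}} .$$

On the other hand, $\|\Phi^+\|^2\ge M/2$, $A^2/n=1$, and $\log B\lesssim s\log s$.

## III. PENALIZED HARMONIC MATCHING PURSUIT

### A. The Algorithm

Let $y\in L^2(\mathbb R)$ be the data and $\tau>0$ a threshold. Set $y_0=y$ and, for $i=1,2,\dots$, proceed as follows.

1. Select $g_i\in\mathcal D$ such that $\gamma_i=\langle y_{i-1},g_i\rangle$ satisfies
$$|\gamma_i|\ge\sup_{h\in\mathcal D}|\langle y_{i-1},h\rangle|-\tau/4 .$$
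2. If $|\gamma_i|<\tau$, discard $g_i$ and stop.
3. Otherwise, set $y_i=y_{i-1}-\gamma_ig_i$.

The output is the chord formed by the retained pairs $(\gamma_i,g_i)$. We denote its profile by $\widetilde\Phi$.

No search over envelopes is needed. By summation by parts in $a$ and integration by parts in $W$, every smooth atom is a superposition, of total mass at most one, of the *flat combs*

$$\sqrt{\xi/B}\,\sum_{l\le k}\mathbf 1_{[-1/2,\,s]}(\omega-l\xi),\qquad k\xi\le B,\quad |s|\le\tfrac12 .\tag{7}$$

These combs belong to $\mathcal D$, so the supremum in step 1 may be taken over $(\xi,s,k)$. The tolerance $\tau/4$ allows a finite grid in $(\xi,s)$, and one cumulative sum scans all values of $k$.

### B. Convergence to the Notes

We allow two perturbations. One has small energy. The other may have large energy but is weakly correlated with every atom.

***Theorem 2:*** *Let $f$ be the spectrum of a chord with weight $A$ and profile $\Phi$. Let $y=f+z'+z$, where $\|z'\|\le\sigma$ and $\sup_{h\in\mathcal D}|\langle z,h\rangle|\le\tau/10$. Put $S=(\|f\|+\sigma)^2$. Then the pursuit retains at most $5S/(4\tau^2)$ atoms, and*

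$$\|\Phi^+-\widetilde\Phi^+\|^2\le\Delta\log B\,\Big(\sigma^2+(S^2A\tau)^{1/3}+\frac{(A+S/\tau)^2}{n}\Big).\tag{8}$$

The proof is in Appendix B. The pursuit may select pitches that were not played. Inequality (8) bounds the net contribution of all these selections.

## IV. NOTE DETECTION

### A. Signal Model

Let $0<\nu\le1$. A chord of $M\ge1$ notes is *$\nu$-regular* if its pitches are more than $4/K$ apart and, for every $m$,

$$a_m\ge0,\qquad W_m\ge0,\qquad 0<c_m\le1,\qquad c_m^2\|\varphi_m^+\|^2\ge\nu .$$

The separation is a fraction $4/K$ of one line width. It excludes near unisons, but allows octaves, fifths, and any temperament.

The *sound* of the chord is the random signal

$$X(t)=\sum_m w_m(t)\sum_k\epsilon_{m,k}\,b_{m,k}\,e^{2\pi ik\xi_mt},\tag{9}$$

where $|\widehat w_m|^2=W_m$ and $|b_{m,k}|^2=c_m\sqrt{\xi_m/B}\,a_m(k\xi_m)$. The $\epsilon_{m,k}$ are independent. They are either uniform on the unit circle, which models unknown phases, or standard complex Gaussian, which is a simple model of reverberation. The time envelopes $w_m$ may differ from note to note. The detector knows neither $M$, the timbres, nor the $w_m$.

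The periodogram $|\widehat X|^2$ has mean $f$. It need not be close to $f$ in $L^2$, since coinciding partials interfere. We will see that this interference is weakly correlated with all smooth atoms, so that a single frame suffices.

A detector returns a finite set of pitches. Pair these one to one with true pitches at distance at most $2/K$, forming as many pairs as possible. The *number of errors* is the number of true or detected pitches left unpaired.

### B. Detection With the Pursuit

Run the pursuit on the periodogram. For a candidate pitch $x$, define

$$\mathcal E(x)=\iint_{|\omega/\theta-x|\le1/(2K)}|\widetilde\Phi^+|^2\,\frac{d\theta\,d\omega}{\theta}.$$

Return any maximal subset of $\{x:\mathcal E(x)\ge\nu/4\}$ whose points are more than $2/K$ apart.

***Theorem 3:*** *Let $X$ be the sound of a $\nu$-regular chord of $M$ notes, and let $\|y-|\widehat X|^2\|\le\sigma\le\sqrt M$. Put $\Gamma=\Delta\log^2B$ and suppose that*

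$$\Gamma\sqrt{M/n}\le\tau\le1 .$$

*With probability at least $1-C/B$, the pursuit applied to $y$ retains at most $\Gamma M/\tau^2$ atoms, and the number of errors is at most*

$$\frac\Gamma\nu\Big(\sigma^2+M\tau^{1/3}+\frac{M^2}{n\tau^2}\Big).$$

The proof is in Appendix C. To read the bound, take $\sigma=0$, $\nu$ fixed, $L\ge K^2$, $B\le K^{O(1)}$, and $M\le K^{1-\delta}$. For any threshold $\tau=K^{-t}$ with $0<t<\delta/2$, the pursuit retains at most $MK^{2t+o(1)}$ atoms, and the number of errors per note is at most

$$K^{o(1)}\big(K^{-t/3}+K^{2t-\delta}\big)\longrightarrow0 .$$

Thus a wide range of thresholds succeeds, which addresses the sensitivity to parameters reported in [1]. The pitch range $R$ may grow as a power of $K$.

### C. Exact Detection in a Fixed Pitch Range

When $R$ is fixed, the ideas behind Theorem 1 give a linear test that makes no error. For $x\in[L,RL]$ and an integer $1\le j\le2R$, set

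$$t_{x,j}(\omega)=\sqrt{\frac{x}{jB}}\sum_{\substack{p\ \mathrm{prime}\\ Kj\le p\le jB/x}}(\log p)\,\mathbf 1_{|\omega-px/j|\le1/2},$$

$$t_x=\sum_{j\le2R}\frac{\mu(j)}{\sqrt j}\,t_{x,j},\qquad T(x)=\langle|\widehat X|^2,t_x\rangle .$$

***Theorem 4:*** *Let $X$ be the sound of a $\nu$-regular chord of $M$ notes, and suppose that*

$$R^{3/2}\Big(\frac1{\log K}+\frac{\log^3B}{\sqrt K}+\frac{M\log^3B}{\min(K,L)}\Big)\le c\,\nu .\tag{10}$$

*With probability at least $1-C/B$, every maximal subset of $\{x:T(x)>\nu/2\}$ whose points are more than $2/K$ apart contains exactly one point within $1/K$ of each true pitch, and no other point.*

The proof is in Appendix D. For fixed $R$ and $\nu$, $L\ge K$, $B\le K^{O(1)}$, and large $K$, condition (10) allows $M$ of order $K/\log^3K$. Unlike the pursuit, this test does not estimate the timbres.

## V. THE LIMIT OF POLYPHONY

The exponent of $K$ in Theorems 3 and 4 is optimal, however long the frame is. The reason is that pitch and rank can be exchanged.

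***Theorem 5:*** *Let $K\ge64$ be an integer, $L\ge64$, $R=3$, and $B=6KL$. There are two $\frac1{24}$-regular chords of $K$ notes each, with no pitch in common, whose sounds have the same distribution. On one of them, any given detector makes at least $K$ errors on average.*

*Proof:* Let $\xi_i=iL/K$ and $c_i=\sqrt{L/\xi_i}$. Use one window for all notes, with $W=\mathbf 1_{[-1/2,1/2]}$. The first chord has the pitches $\xi_i$ for $K<i\le2K$, with $a_i=\frac12\mathbf 1_{(2K\xi_i,\,3K\xi_i]}$. The second has the pitches $\xi_j$ for $2K<j\le3K$, with $a_j=\frac12\mathbf 1_{(K\xi_j,\,2K\xi_j]}$. By (3), every note has $c^2\|\varphi^+\|^2=1/24$.

Each chord has exactly one partial for each pair $(i,j)$, at frequency $ijL/K$ and with $|b|^2=\frac12\sqrt{L/B}$. The two sounds therefore have the same distribution.

Suppose that a detector returns $s$ pitches, of which $s_1$ are paired with the first chord and $s_2$ with the second. All the $\xi_i$ are more than $4/K$ apart, so $s_1+s_2\le s$. The two error counts add up to

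$$(K+s-2s_1)+(K+s-2s_2)\ge2K .\qquad∎$$

These notes have no partials of rank below $K$. The model allows this, since it requires nothing of those partials.

## VI. CONCLUSION

In the model considered here, penalizing the oscillation of the coefficients makes the harmonic matching pursuit a consistent note detector. Octaves and fifths make the dictionary very coherent, but for polynomial bandwidth they cost only a subpolynomial factor in stability. For a fixed pitch range and sufficiently long frames, the limit of polyphony is determined up to a factor $\log^3K$.

The results are asymptotic, and we have not tried to obtain constants suited to recordings. Inharmonicity and the tails of spectral lines are covered only through the error $\sigma$. We do not know whether the term $(KL)^{1/3}$ is needed in (4). Inequality (6) shows that it is not when $R$ is fixed.

## APPENDIX A
## PROOF OF THEOREM 1

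We use two classical facts [19]. First, $\sum_{x\le p\le2x}(\log p)/p\ge c$ for $x\ge2$, the sum being over primes. Second, the number $d(k)$ of divisors of $k$ is at most $\exp(C\log k/\log\log k)$ for $k\ge3$. Together with $d(k)\le2\sqrt k$, the second fact gives

$$\max_{k\le n^2}d(k)\le\Delta,\qquad\sup_{k>n^2}\frac{d(k)}{\sqrt k}\le\frac\Delta n .\tag{11}$$

Let $h^\theta$ be the atom (2) with $\xi$ replaced by $\theta\xi$ and with the same $a$ and $W$. The *transposed spectrum* is $F_\theta=\sum c_mh_m^\theta$, so $F_1=f$. The operators $D_xU(\theta,\omega)=U(x\theta,\omega)$ are commuting unitaries on $\mathcal H$. Writing $F(\theta,\omega)=F_\theta(\omega)$, we have

$$F=\sum_{k\ge1}k^{-1/2}D_k\Phi ,\tag{12}$$

and the sum is finite for each $\theta$.

We first show that a moderate downward transposition hardly changes the energy. We then use large primes to control the upward transpositions. Finally, we invert (12).

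### A. Coinciding Partials

Let $h$ and $h'$ have parameters $(\xi,a,W)$ and $(\xi',a',W')$, with arbitrary positive pitches. Put $\kappa=\sqrt{\xi\xi'}/B$ and

$$\Lambda_\theta=\{(k,l)\in\mathbb Z_{>0}^2:\ \theta k\xi\le B,\ \ \theta l\xi'\le B,\ \ \theta|k\xi-l\xi'|\le1\}.$$

Then

$$\langle h^\theta,h'^\theta\rangle=\theta\kappa\sum_{(k,l)\in\Lambda_\theta}a(\theta k\xi)\,\overline{a'(\theta l\xi')}\;Q(\theta k\xi-\theta l\xi'),\tag{13}$$

where $Q(s)=\int W(\omega-s)\overline{W'(\omega)}\,d\omega$. The function $Q$ vanishes for $|s|>1$, satisfies $|Q|\le1$, and has total variation at most $2$. In particular, each pair $(k,l)$ contributes at most $\theta\kappa$ in modulus.

***Lemma 1:*** *Let $0<\theta\le1$ and $\beta=1/(\theta\sqrt{\xi\xi'})$.*

*(i) We have $|\langle h^\theta,h'^\theta\rangle-\langle h,h'\rangle|\lesssim\kappa+\beta$.*

*(ii) For $H>0$, let $N$ be the number of $(k,l)\in\Lambda_\theta$ whose ratio in lowest terms, $k/l=u/v$, satisfies $uv\ge H$. Then $\theta\kappa N\lesssim H^{-1/2}+\beta$.*

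*Proof:* The inequalities defining $\Lambda_\theta$ cut out a convex subset of the closed first quadrant. It contains the origin and has area at most $2B/(\theta^2\xi\xi')=2\beta/(\theta\kappa)$. Also, $\Lambda_1\subset\Lambda_\theta$, and we may assume that $\Lambda_\theta$ is not empty.

Suppose first that $\Lambda_\theta$ is not contained in a line through the origin. The convex hull of $\Lambda_\theta\cup\{0\}$ is then a lattice polygon of area at least $1/2$. By Pick's theorem, the number of its lattice points is at most six times its area. Hence $\theta\kappa|\Lambda_\theta|\le12\beta$, which proves (ii). A ray from the origin with $j\ge1$ points of $\Lambda_1$ has at least $\lfloor j/\theta\rfloor\ge j/(2\theta)$ points of $\Lambda_\theta$. Therefore $\kappa|\Lambda_1|\le24\beta$, and both inner products in (i) are $O(\beta)$.

Otherwise, $\Lambda_\theta$ consists of multiples $g(u,v)$ of one coprime pair. They satisfy

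$$g\le\frac{B}{\theta\max(u\xi,v\xi')}\le\frac1{\theta\kappa\sqrt{uv}},$$

which proves (ii). The function $\psi(s)=a(su\xi)\overline{a'(sv\xi')}\,Q(s(u\xi-v\xi'))$ has bounded support and variation at most $4$ on $(0,\infty)$. The two inner products are the Riemann sums $\kappa\theta\sum_{g\ge1}\psi(g\theta)$ and $\kappa\sum_{g\ge1}\psi(g)$. Each is within $4\kappa$ of $\kappa\int_0^\infty\psi$. This proves (i). ∎

For atoms of $\mathcal D$, we have $\kappa\le1/K$ and $\beta\le1/(\theta L)$.

### B. Upward Transpositions

***Lemma 2:*** *The inequality*

$$\|F^+\|^2=\int_K^\infty\|F_\theta\|^2\,\frac{d\theta}\theta\lesssim\log B\,\big(\|f\|^2+\varepsilon A^2\big)$$

*holds both with $\varepsilon=1/n$ and with $\varepsilon=\sqrt R/\min(K,L)$.*

*Proof:* Take $P=\max(K,n^2)$ in the first case and $P=K$ in the second. Let $\theta_0=K/P$ and $\theta\in[\theta_0/2,\theta_0]$. Since $n^3\le KL$, in both cases $1/(\theta L)\le\min(1,2\varepsilon)$. Lemma 1(i) gives

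$$\|F_\theta\|^2\le\|f\|^2+C\varepsilon A^2 .\tag{14}$$

The function $F_\theta$ is a sum of partials indexed by $(m,k)$, where $k\le B/(\theta L)\le B$. Let $k^\sharp$ be the largest divisor of $k$ with no prime factor below $P$. Let $G_r$ be the sum of the partials with $k^\sharp=r$, so that $F_\theta=\sum_rG_r$.

Consider two overlapping partials of ranks $k$ and $l$ with $k^\sharp\ne l^\sharp$. Write $k/l=u/v$ in lowest terms. A prime at least $P$ divides $uv$, so $\max(u,v)\ge P$. In the first case, this gives $uv\ge n^2$. In the second, $|k\xi-l\xi'|\le2$ implies $1/(2R)\le k/l\le2R$, so $uv\ge K^2/(2R)$. Lemma 1(ii) yields, in both cases,

$$\sum_{r\ne r'}|\langle G_r,G_{r'}\rangle|\lesssim\varepsilon A^2 .\tag{15}$$

By (14) and (15), $\sum_r\|G_r\|^2\le\|f\|^2+C\varepsilon A^2$.

For a prime $p\ge P$, the partials whose rank is divisible by $p$ form a transposed spectrum:

$$\sum_{r:\,p\mid r}G_r=p^{-1/2}F_{p\theta}.$$

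Since $\sum_{p\mid r}\log p\le\log B$, it follows that

$$\sum_{p\ge P}\frac{\log p}{p}\|F_{p\theta}\|^2=\sum_{r,r'}\Big(\sum_{p\mid\gcd(r,r')}\log p\Big)\langle G_r,G_{r'}\rangle\lesssim\log B\,\big(\|f\|^2+\varepsilon A^2\big).$$

Integrate over $[\theta_0/2,\theta_0]$ with respect to $d\theta/\theta$, and put $s=p\theta$. Each $s\ge K$ receives the weight $\sum(\log p)/p$, summed over all primes in $[s/\theta_0,\,2s/\theta_0]$, because $s/\theta_0\ge P$. This weight is at least $c$. ∎

### C. A GCD Sum for Real Pitches

Let

$$\chi_m(\theta,\omega)=\sqrt{\theta\xi_m/B}\;\mathbf 1_{\theta\xi_m\le B}\,\mathbf 1_{|\omega-\theta\xi_m|\le1/2},$$

so that $|\varphi_m|\le\chi_m$. Integrating first in $\omega$, we obtain

$$\begin{aligned}\langle D_x\chi_m,\chi_{m'}\rangle&\le\frac{\sqrt{x\xi_m\xi_{m'}}}{B}\min\Big\{\frac{B}{\max(x\xi_m,\xi_{m'})},\frac1{|x\xi_m-\xi_{m'}|}\Big\}\\&\le\min\Big\{1,\frac1{B\,|\log(x\xi_m/\xi_{m'})|}\Big\}.\end{aligned}\tag{16}$$

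The last step uses $2|\sinh(s/2)|\ge|s|$.

***Lemma 3:*** *If $0\le U\le\sum_m|c_m|\chi_m$, then*

$$\Big\|\sum_{j\le n^2}j^{-1/2}D_jU\Big\|^2\le\Delta\Big(\|U\|^2+\frac{A^2}n\Big).$$

*Proof:* For a positive rational $x=u/v$ in lowest terms, put $\operatorname{ht}(x)=\max(u,v)$ and $\rho(x)=\langle D_xU,U\rangle\ge0$.

Let $H\ge2$. There are at most $H^2$ rationals of height at most $H$, and their logarithms are at least $H^{-2}$ apart. By (16),

$$\sum_{\operatorname{ht}(x)\le H}\rho(x)\lesssim A^2\Big(1+\frac{H^2\log H}{B}\Big).$$

Summing over dyadic ranges of heights and using $B\ge n^3$, we get

$$V:=\sum_{n<\operatorname{ht}(x)\le n^2}\frac{\rho(x)}{\operatorname{ht}(x)}\lesssim A^2\Big(\frac1n+\frac{n^2\log n}B\Big)\lesssim\frac{A^2\log n}n .$$

For real $Y\ge1$, define

$$\Sigma(Y)=\frac1Y\Big\|\sum_{j\le Y}D_jU\Big\|^2=\sum_x\frac{\lfloor Y/\operatorname{ht}(x)\rfloor}{Y}\,\rho(x).$$

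Since $s/2\le\lfloor s\rfloor\le s$ for $s\ge1$,

$$\Sigma(Y)\le2\Sigma(n)+V\qquad(1\le Y\le n^2).\tag{17}$$

The operator $Z=\sum_{j\le n}D_j$ is normal. Hence

$$\|ZU\|^2\le\|Z^*ZU\|\,\|U\|=\|Z^2U\|\,\|U\| .$$

By (11), $0\le Z^2U\le\Delta\sum_{k\le n^2}D_kU$ pointwise. Together with (17), this gives

$$\Sigma(n)^2\le\Delta^2\|U\|^2\,\Sigma(n^2)\le\Delta^2\|U\|^2\big(2\Sigma(n)+V\big).$$

Thus $\Sigma(n)\lesssim\Delta^2\|U\|^2+V$, and by (17) the same bound holds for all $\Sigma(Y)$ with $Y\le n^2$.

Finally, positivity gives $\|\sum_{Y/2<j\le Y}j^{-1/2}D_jU\|^2\le2\Sigma(Y)$. Add $O(\log n)$ such blocks and enlarge the constant in $\Delta$. ∎

### D. The Lower Bounds

For $Y\ge1$, let $\mathcal M=\sum_{j\le Y}\mu(j)j^{-1/2}D_j$. By (12), on the region $\theta\ge K$,

$$\mathcal MF^+=\Phi^++\sum_{k>Y}e_k\,k^{-1/2}D_k\Phi^+,\qquad e_k=\sum_{j\mid k,\ j\le Y}\mu(j).$$

Take the inner product with $\Phi^+$. Since $\mathcal M$ is normal and $|e_k|\le d(k)$,

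$$\|\Phi^+\|^2\le\|F^+\|\,\|\mathcal M\Phi^+\|+\sum_{k>Y}\frac{d(k)}{\sqrt k}\,|\langle D_k\Phi^+,\Phi^+\rangle| .\tag{18}$$

The inner product $\langle D_k\varphi_m^+,\varphi_{m'}^+\rangle$ has modulus at most one, and it vanishes unless $|k\xi_m-\xi_{m'}|\le1/K$. For each pair $(m,m')$, this leaves at most one value of $k$, and that value is at most $2R$.

With $Y=2R$, the last sum in (18) vanishes and $\|\mathcal M\|\le2\sqrt{2R}$. Hence $\|\Phi^+\|^2\le8R\|F^+\|^2$, and Lemma 2 proves (6).

With $Y=n^2$, the last sum is at most $\Delta A^2/n$ by (11). Put $N=\|\Phi^+\|^2+A^2/n$. Lemma 3, applied to $U=|\Phi^+|$, turns (18) into

$$N\le\|F^+\|\sqrt{\Delta N}+(\Delta+1)A^2/n .$$

Therefore $N\le\Delta\|F^+\|^2+2(\Delta+1)A^2/n$, and Lemma 2 proves (4).

### E. The Upper Bound and Corollary 1

For $\theta\in[\frac12,1]$, Lemma 1(i) gives $\|f\|^2\le\|F_\theta\|^2+CA^2/n$. Expand $\|F_\theta\|^2$ using (12), and write each pair of ranks as $g(u,v)$ with $u$ and $v$ coprime. By Lemma 1(ii), the terms with $uv>n^2$ contribute $O(A^2/n)$. The integral of the other terms over $[\frac12,1]$, with respect to $d\theta/\theta$, is at most

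$$\sum_{u,v\le n^2}\frac1{\sqrt{uv}}\sum_{g\ge1}\frac1g\int_{g/2}^g\!\int|\Phi(us,\omega)|\,|\Phi(vs,\omega)|\,d\omega\,\frac{ds}s\;\le\;2\,\Big\|\sum_{j\le n^2}j^{-1/2}D_j|\Phi|\Big\|^2,$$

because $\sum_{s\le g\le2s}1/g\le2$. Lemma 3 now proves (5).

For Corollary 1, order the pitches increasingly. Their separation gives

$$|\log(\xi_m/\xi_{m'})|\ge\frac{|m-m'|}{KRL}\ge\frac{|m-m'|}{B}.$$

By (16), $\|\Phi\|^2\lesssim\log(2M)\sum|c_m|^2$. Also, $A^2\le M\sum|c_m|^2$. The upper bound follows from (5). By (3), $\|\Phi^+\|^2\ge\nu\sum|c_m|^2$, so the lower bound follows from (4). ∎

## APPENDIX B
## PROOF OF THEOREM 2

We adapt the argument of DeVore and Temlyakov [20] to inexact correlations, in the spirit of [21]. Put

$$f_i=\sum_{j\le i}\gamma_jg_j,\qquad e_i=f+z'-f_i,\qquad E_i=\|e_i\|^2,\qquad A_i=A+\sum_{j\le i}|\gamma_j| .$$

Since $e_i=y_i-z$, every retained atom satisfies $|\langle e_{i-1},g_i\rangle-\gamma_i|\le|\gamma_i|/10$. Using $\|g_i\|\le1$, we obtain

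$$E_i\le E_{i-1}-\tfrac45|\gamma_i|^2 .\tag{19}$$

As $E_0\le S$, the number $J$ of retained atoms is at most $5S/(4\tau^2)$, and $A_J\le A+5S/(4\tau)$.

Suppose that $E_J>100\sigma^2$. Then $\sigma\le\|e_i\|/10$ for all $i\le J$. The selection rule gives

$$\sup_{h\in\mathcal D}|\langle e_i,h\rangle|\le|\gamma_{i+1}|+\frac\tau4+\frac\tau{10}\le1.35\max(|\gamma_{i+1}|,\tau).$$

From $E_i=\langle e_i,f-f_i\rangle+\langle e_i,z'\rangle$, we deduce

$$E_i\le\tfrac32A_i\max(|\gamma_{i+1}|,\tau).\tag{20}$$

For $i<J$, put $s=|\gamma_{i+1}|/A_i$. By (19) and (20), $E_{i+1}\le E_ie^{-s/2}$, while $A_{i+1}\le A_ie^s$. Thus $E_i^2A_i$ is nonincreasing. Since $|\gamma_{J+1}|<\tau$, (20) gives

$$E_J^3\le\tfrac32\tau E_J^2A_J\le\tfrac32\tau S^2A .$$

Whether or not $E_J>100\sigma^2$, we therefore have $\|f-f_J\|^2\lesssim\sigma^2+(S^2A\tau)^{1/3}$. The difference between the true chord and the output is a chord with spectrum $f-f_J$, weight $A_J$, and profile $\Phi-\widetilde\Phi$. Applying (4) to it proves (8). ∎

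## APPENDIX C
## PROOF OF THEOREM 3

Let $z=|\widehat X|^2-f$.

***Lemma 4:*** *Let $\mathcal T$ be a family of bounded functions in $L^2$ that contains a $B^{-3}$-net of cardinality at most $B^{C}$. With probability at least $1-C/B$,*

$$\sup_{t\in\mathcal T}|\langle z,t\rangle|\lesssim\log^2B\;\sup_{t\in\mathcal T}\|tf\|+B^{-2}\|f\| .$$

*Proof:* Enumerate the partials, so that $\widehat X=\sum_i\epsilon_i\psi_i$ and $f=\sum_i|\psi_i|^2$. Put $\alpha_{ij}=\int\psi_i\overline{\psi_j}\,\overline t$. Each $\psi_i$ is supported in an interval of length one. The Cauchy–Schwarz inequality thus gives

$$\sum_{i,j}|\alpha_{ij}|^2\le\sum_{i,j}\int|\psi_i|^2|\psi_j|^2|t|^2=\|tf\|^2 .$$

Moreover,

$$\langle z,t\rangle=\sum_{i\ne j}\alpha_{ij}\epsilon_i\overline{\epsilon_j}+\sum_i\alpha_{ii}(|\epsilon_i|^2-1).$$

For $q\ge2$, martingale differences satisfy $\|\sum d_i\|_{L^q}^2\lesssim q\sum\|d_i\|_{L^q}^2$ [22]. Also, $\|\epsilon_i\|_{L^q}\lesssim\sqrt q$. Apply the martingale inequality to $d_i=\epsilon_i\sum_{j<i}\alpha_{ij}\overline{\epsilon_j}$, and then to each inner sum. Treat the terms $j>i$ symmetrically, and apply the inequality once to the diagonal. This yields

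$$\|\langle z,t\rangle\|_{L^q}\lesssim q^2\|tf\| .$$

Take $q$ to be a large multiple of $\log B$. By Markov's inequality and a union bound, $|\langle z,t\rangle|\lesssim\log^2B\,\|tf\|$ on the whole net, except with probability $1/B$.

The same moment calculation at a fixed $\omega$ gives $\mathbb E|z(\omega)|^2\lesssim f(\omega)^2$. Hence $\|z\|\le\sqrt B\,\|f\|$, except with probability $C/B$. This extends the bound from the net to $\mathcal T$. ∎

For fixed $k\le B$, the flat comb (7) is a $\frac12$-Hölder function of $(\xi,s)$ with values in $L^2$, with a constant polynomial in $B$. Lemma 4 therefore applies to the flat combs. They are bounded by $K^{-1/2}$, and Corollary 1 gives $\|f\|^2\le\Delta M$. With probability at least $1-C/B$,

$$\sup_{h\in\mathcal D}|\langle z,h\rangle|\lesssim\log^2B\,\sqrt{\Delta M/K}.$$

The left side is at most $\tau/10$ if the constant in $\Gamma$ is large enough. Apply Theorem 2 with $A\le M$ and $S\lesssim\Delta M$. After enlarging that constant again, we obtain the stated number of atoms and

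$$\eta:=\|\Phi^+-\widetilde\Phi^+\|^2\le\frac\Gamma8\Big(\sigma^2+M\tau^{1/3}+\frac{M^2}{n\tau^2}\Big).$$

It remains to count errors. Call $\{|\omega/\theta-x|\le1/(2K)\}$ the *sector* of $x$. Pair each true pitch with the nearest detected pitch, if there is one within $2/K$. This pairing is one to one, because the true pitches are more than $4/K$ apart.

If $\xi_m$ is unpaired, maximality of the detected set implies $\mathcal E(\xi_m)<\nu/4$. But $\Phi^+$ has energy at least $\nu$ in the sector of $\xi_m$. Hence $\Phi^+-\widetilde\Phi^+$ has energy at least $\nu/4$ there. These sectors are disjoint, so at most $4\eta/\nu$ true pitches are unpaired.

A detected pitch within $1/K$ of $\xi_m$ is the nearest one to $\xi_m$, and is therefore paired. By (3), $\Phi^+$ thus vanishes in the sector of every unpaired detected pitch, whereas $\widetilde\Phi^+$ has energy at least $\nu/4$ there. These sectors are also disjoint. The total number of errors is at most $8\eta/\nu$. ∎

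## APPENDIX D
## PROOF OF THEOREM 4

Put $n_0=\min(K,L)$. Condition (10) implies $L>2R$. Consequently, the intervals in $t_{x,j}$ are disjoint, the primes involved are at most $B$, and $\|t_{x,j}\|_\infty\le K^{-1/2}\log B$.

*The mean.* Let $h$ be a note with parameters $(\xi,a,W)$, and put $x_j=x/j$ and $Q(s)=\int_{-1/2}^{1/2}W(\omega-s)\,d\omega$. Then

$$\langle h,t_{x,j}\rangle=\frac{\sqrt{\xi x_j}}B\sum_{p,\,l}(\log p)\,a(l\xi)\,Q(l\xi-px_j).$$

In a nonzero term with $p\nmid l$, the fraction $l/p$ is in lowest terms, $p\ge K$, and $l\ge(Kx-1)/\xi\ge K/(2R)$. Apply Lemma 1(ii) to the pitches $\xi$ and $x_j$, with $\theta=1$. The total of these terms is

$$O\big(\sqrt R\,\log B/n_0\big).\tag{21}$$

A nonzero term with $l=bp$ requires $|bj\xi-x|\le1/K$. Call the note a *subharmonic* of $x$ if $|k\xi-x|\le1/K$ for some integer $k\ge1$. Such a $k$ is unique and at most $2R$. By separation, the chord contains at most $2R$ subharmonics of $x$.

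For a subharmonic, put

$$r=k\xi/x,\qquad\psi(s)=\sqrt r\,a(rs)\,Q((r-1)s),\qquad I=\frac1B\int_{Kx}^B\psi .$$

The function $\psi$ has supremum and variation $O(1)$. Terms with $p\mid l$ occur only when $j\mid k$, and their sum is

$$\sqrt{\frac jk}\;\frac{x_j}B\sum_{Kx\le px_j\le B}(\log p)\,\psi(px_j)=\sqrt{\frac jk}\,\Big(I+O\Big(\frac1{\log K}\Big)\Big).$$

Here we used partial summation and the prime number theorem in the form $\sum_{p\le s}\log p=s+O(s/\log s)$ [19].

The number $I$ does not depend on $j$. Multiply by $\mu(j)/\sqrt j$ and sum over $j\mid k$. The main terms cancel unless $k=1$, and the error is $O(1/\log K)$ because $d(k)\le2\sqrt k$. Summing over the notes and including (21), we obtain

$$\langle f,t_x\rangle=\sum_{m:\,|\xi_m-x|\le1/K}c_mI_m+O\Big(\frac R{\log K}+\frac{RM\log B}{n_0}\Big).\tag{22}$$

At $x=\xi_m$, the sum has a single term, with $r=1$. Since $c_m$, $a_m$, and $W_m$ take values in $[0,1]$,

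$$c_mI_m=\frac{c_m}B\int_{K\xi_m}^Ba_m\int W_m\ \ge\ c_m^2\|\varphi_m^+\|^2\ \ge\ \nu .\tag{23}$$

*The fluctuations.* Write $f=f'+f''$, where $f'$ collects the subharmonics of $x$. Then $\|f'\|\le2R$, so $\|t_{x,j}f'\|\lesssim RK^{-1/2}\log B$. By positivity and (21),

$$\|t_{x,j}f''\|^2\le\|t_{x,j}\|_\infty\|f''\|_\infty\langle f'',t_{x,j}\rangle\lesssim\frac{\log B}{\sqrt K}\cdot\frac M{\sqrt K}\cdot\frac{M\sqrt R\log B}{n_0}.$$

Summing over $j$ gives $\|t_xf\|\lesssim R^{3/2}\log B\,(K^{-1/2}+M/n_0)$.

The sets of primes in $t_x$ change at no more than $B^C$ values of $x$. Between these values, $x\mapsto t_x$ is $\frac12$-Hölder in $L^2$, with constant at most $B^C$. Lemma 4 therefore applies. With probability at least $1-C/B$,

$$\sup_x|\langle z,t_x\rangle|\lesssim R^{3/2}\log^3B\,\Big(\frac1{\sqrt K}+\frac M{n_0}\Big).\tag{24}$$

By (10), the error in (22) and the bound (24) add up to less than $\nu/2$. Hence $T(\xi_m)>\nu/2$ for every $m$ by (23), while $T(x)<\nu/2$ whenever $x$ is more than $1/K$ from every pitch. Since the pitches are more than $4/K$ apart, a maximal separated subset of $\{T>\nu/2\}$ has exactly one point within $1/K$ of each pitch, and no other point. ∎
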